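# Model-Parallel ADMM Can Fail to Train the Hidden Layers, However Large the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Direction Method of Multipliers (ADMM) can update all layers of a neural network in parallel. The pdADMM algorithm of Wang, Chai, Cheng and Zhao does so by replacing the layer equations with quadratic penalties of weight $\nu$, and its limit points are critical for the relaxed problem. However, this leaves open what happens to the training loss as $\nu\to\infty$ when the activation has a kink. We show that limits of critical points with bounded objective have an optimal output layer, but need not be stationary in the hidden layers.

On a five-sample ReLU regression problem with weight decay and sufficiently noisy labels, pdADMM stays away from all stationary points for every large $\nu$. It does so from a fixed open set of initializations, from which subgradient flow nearly minimizes the loss. For a monotone activation with three kinks, at any depth and under rank and uniqueness conditions, generic hidden layers can be frozen by adding convex risk terms that change the training loss only by a constant. The negative results assume forward-pass initialization, step sizes of order $1/\nu$, and a fixed penalty ratio in the range covered by the pdADMM convergence theorem.

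## I. Introduction

Backpropagation visits the layers of a network one after another, which makes deep models hard to train in parallel. Splitting methods remove this dependency by treating the activations as free variables. Among them, pdADMM [1] updates all layers simultaneously, and its convergence theory admits nonsmooth activations such as ReLU.

That theory concerns a relaxed problem. The link to training is the remark in [1] that the relaxation tends to the original problem as the penalty $\nu$ grows. The natural improvement would be a guarantee that, for large $\nu$, pdADMM finds nearly stationary points of the training loss. For smooth activations, results of this kind are classical [6].

In this paper we show that this improvement is impossible. Consider two samples with the same input, whose labels carry noise $+\sigma$ and $-\sigma$. Under the squared loss, backpropagation cannot detect the noise. The relaxation can, because each sample has its own activations. It gains about $\sigma^2\|m\|^2/\nu$, where $m$ is the sensitivity of the output to violations of the layer equations.

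Switching off a unit can reduce $\|m\|$. The relaxed objective then has a step of height of order $\sigma^2/\nu$ and width of order $\sigma/\nu$. Its height vanishes as $\nu\to\infty$, but its slope does not, and the updates are too short to jump over it.

The contributions are as follows:

- We prove that these steps confine pdADMM forever to certain compact sets, called traps, when $\sigma$ and then $\nu$ are large. The traps do not shrink with $\nu$ (Theorem 1).
- We show that optimality of the output layer survives the limit (Theorem 2). For a three-kink activation and regular networks, we prove a converse in which the hidden layers are arbitrary. A version up to biases and rescaling holds for deep leaky ReLU and shallow ReLU networks (Theorem 3).
- We give two ReLU examples with squared loss and weight decay. One separates pdADMM from subgradient flow. The other has distinct inputs and persists on an open set of datasets (Theorems 4 and 5).

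Section II reviews related work. Section III describes the algorithm and the construction, and Section IV analyzes them. Section V gives the examples, and Section VI concludes.

## II. Related Work

**Splitting methods for deep learning.** Taylor et al. trained networks by ADMM [2]. Wang et al. [1], [3] and Zeng et al. [4] proved convergence to critical points of relaxations with a fixed penalty. For smooth activations, Zeng et al. reached KKT points of the original problem [5], and Carreira-Perpiñán and Wang proved consistency of the quadratic penalty method [6]. For piecewise linear activations, Cui et al. [7] and Liu et al. [8] obtained stationarity guarantees using $\ell_1$ penalties. None of these results settles the case of quadratic penalties with a kink.

**Nonsmooth stationarity.** It is known that differentiating a ReLU loss term by term can create artificial critical points. Bolte and Pauwels studied them and showed that the usual gradient methods avoid them with probability one [9]. Tian and So characterized when the chain rule is exact for two-layer networks [10]. Our traps arise from the same failure of calculus. What is new, to our knowledge, is that they capture a splitting method from an open set independent of the penalty, and that they can be placed at prescribed hidden weights.

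**Descent methods and perturbed energies.** The two conditions in Lemma 1 are of the type used by Attouch et al. [12] and in [1]. Pinning of a gradient flow by a small but steep perturbation is familiar from the wiggly energies of Abeyaratne et al. [13]. For linear networks, Innocenti et al. showed that eliminating the activations divides the loss by a sensitivity factor [14]. We use the jump of that sensitivity at a kink.

## III. The pdADMM Algorithm and the Construction

### A. Background

| Notation | Description |
|---|---|
| $\Theta=(W_l,b_l)_{l\le L}$ | Network parameters, $L\ge2$ |
| $p_l,\ z_l,\ q_l$ | Input, preactivation and output of layer $l$, with $p_1=x$ |
| $f$ | A piecewise linear, 1-Lipschitz activation |
| $R$ | A finite, nonnegative, convex risk |
| $h(\Theta,x)$ | The feed-forward output |
| $[t]_+,\ [t]_-$ | $\max(t,0)$ and $\max(-t,0)$ |

Samples are columns, and all norms are Euclidean. Let $\lambda\ge0$.

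**Problem 1.** Minimize $R(h(\Theta,x))+\frac\lambda2\|\Theta\|^2$.

**Problem 2.** Subject to $p_{l+1}=q_l$, minimize
$$F=R(z_L)+\frac\lambda2\|\Theta\|^2+\frac\nu2\sum_{l\le L}\|z_l-W_lp_l-b_l\|^2+\frac\nu2\sum_{l<L}\|q_l-f(z_l)\|^2 .$$

Wang et al. take $\lambda=0$ and assume that $F$ is coercive. Coercivity in fact needs a regularizer: when the hidden weights vanish, $b_L$ can cancel any change of $W_L$. It holds whenever $\lambda>0$. We allow both $\lambda=0$ and $\lambda>0$.

Write $p-q$ for $(p_{l+1}-q_l)_{l<L}$, and let $L_\rho=F+\langle u,p-q\rangle+\frac\rho2\|p-q\|^2$.

**Algorithm 1 (pdADMM [1]).** Initialize $z,p,q$ by a forward pass through $\Theta^0$, and set $u=0$. Repeat the following, in parallel over layers.

1. For $p$, $W$ and $b$ in turn, take a gradient step on $L_\rho$ of size $1/\tau$. The quadratic model with curvature $\tau$ must be at least $L_\rho$ at the new point. The value of $\tau$ may vary with the block, layer and iteration.
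2. Set $z$ to a global minimizer of $L_\rho+\frac\nu2\sum_{l<L}\|z_l-z_l^k\|^2$.
3. Set $q$ to the minimizer of $L_\rho$.
4. Set $u\leftarrow u+\rho(p-q)$.

Let $X=(\Theta,z,p)$, and let $\xi$ collect the errors $z_l-W_lp_l-b_l$ and $p_{l+1}-f(z_l)$. Then $(\Theta,\xi)\mapsto X$ is a bijection that is Lipschitz on bounded sets. We write $z_{L,i}=h(\Theta,x_i,\xi_i)$ for the output on sample $i$. Eliminating $q$ turns Problem 2 into the minimization of
$$E(X)=R(z_L)+\frac\lambda2\|\Theta\|^2+\frac\nu2\|\xi\|^2 .$$

### B. Paired Samples

Choose finitely many disjoint pairs of samples $(g^+,g^-)$ and a vector $c_g$ for each pair. We use risks $R=R_\sigma$ satisfying
$$R_\sigma(z_L)=R_0(z_L)+\sigma\sum_g c_g^T(z_{L,g^+}-z_{L,g^-})+\mathrm{const}(\sigma)\tag{1}$$
whenever every $|c_g^T(z_{L,g^+}-z_{L,g^-})|$ is at most $1/\sigma$. Here $R_0$ is a fixed risk. There are two instances.

- **Label noise.** $R_0$ is half the sum of squared errors, and the labels of $g^\pm$ are shifted by $\mp\sigma c_g$.
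- **Pairwise hinge.** $R_\sigma=R_0+\sum_g[1+\sigma c_g^T(z_{L,g^+}-z_{L,g^-})]_+$.

Let $J$ be the objective of Problem 1 with risk $R_0$. If each pair shares an input, then in both instances the objective with risk $R_\sigma$ equals $J$ plus a constant, everywhere.

## IV. Convergence Analysis

A point is *stationary* if $0\in\partial J$, where $\partial$ is the Clarke subdifferential. The *slope* of a function $E$ is
$$|\nabla E|(X)=\limsup_{X'\to X}\frac{[E(X)-E(X')]_+}{\|X-X'\|}.$$

**Definition 1 (Wall).** A pair $g$ forms a wall on an open parameter set $U$ if both of its samples $i$ satisfy
$$c_g^Th(\Theta,x_i,\xi_i)=h_g+\langle m_g,\xi_i\rangle+\gamma_g\,[a_g+\langle n_g,\xi_i\rangle]_-\tag{2}$$
on a neighborhood of $U\times\{0\}$. The coefficients $h_g,m_g,\gamma_g,a_g,n_g$ must be smooth functions of $\Theta$, with $\gamma_g>0$ and $\|m_g-\gamma_gn_g\|<\|m_g\|$.

In our applications, $a_g$ is the signed distance of one preactivation from a kink. The last inequality says that crossing to $a_g<0$ lowers the sensitivity.

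**Definition 2 (Trap).** Suppose that all pairs form walls on $U$. The set
$$\mathcal T=\{\Theta\in U:\ J(\Theta)\le J^*,\ a_g(\Theta)\ge0\text{ for all }g\}$$
is a trap if:

- it is compact;
- all of its inequalities are strict at some point;
- at each of its points, some direction $d$ satisfies $\langle\nabla a_g,d\rangle>0$ for every $g$ with $a_g=0$.

Let $\mathcal T_\delta$ be the subset where $J\le J^*-\delta$ and all $a_g\ge\delta$. It has nonempty interior for small $\delta$.

**Assumption 1.** We have $\nu\ge1$, and the ratio $\rho/\nu>4$ is fixed. Every gradient step satisfies $\mu\nu\le\tau\le\Lambda(s)\nu$, where $s$ is the norm of the current primal variables. The constant $\mu>0$ and the nondecreasing function $\Lambda$ do not depend on $\nu$ or $R$.

The condition $\rho>4\nu$ is that of [1] for 1-Lipschitz activations. Backtracking by doubling from $\mu\nu$ satisfies the step size condition for a suitable $\Lambda$. Enlarging $\Lambda$ if necessary, we assume that this rule is admitted.

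The lemmas below are proved in the Appendix. The first adapts Lemmas 1 and 3 of [1], tracking the dependence on $\nu$. Let $D_k$ be the norm of the change in $(X,q)$ at iteration $k$, and let $\zeta_k=\frac{\rho-\nu}2\|p^k-q^k\|^2$.

**Lemma 1 (Descent Conditions).** Under Assumption 1,
$$E(X^{k+1})+\zeta_{k+1}\le E(X^k)+\zeta_k-c_1\nu D_k^2,\tag{3}$$
$$|\nabla E|(X^{k+1})\le c_2\nu D_k,\qquad \zeta_{k+1}\le c_2\nu D_k^2 .\tag{4}$$
The positive constants $c_1,c_2$ do not depend on $\nu$ or $R$. Only $c_2$ depends on the iterates, through an upper bound on $\|X^k\|$, $D_k$ and $\zeta_k/\nu$.

Fix a trap. By a finite covering argument, it has a compact neighborhood $\mathcal N\subset U$ on which the following hold for some $\Gamma,\delta_1>0$:

- $2\gamma_g\kappa_g-\gamma_g^2\|n_g\|^2\ge\Gamma$, where $\kappa_g=\langle m_g,n_g\rangle$. In particular, $\kappa_g$ is bounded below by a positive constant.
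- At each point, some $d$ of uniformly bounded norm satisfies $\langle\nabla a_g,d\rangle\ge2$ for all $g$ with $a_g\le\delta_1$.

We now subtract the response of the errors to the noise. Put $\eta_{g^\pm}=\xi_{g^\pm}\pm\sigma m_g/\nu$, and $\eta_i=\xi_i$ for unpaired samples. Define
$$t_g^\pm=a_g+\langle n_g,\xi_{g^\pm}\rangle=a_g\mp\sigma\kappa_g/\nu+\langle n_g,\eta_{g^\pm}\rangle .$$
Wherever (1) and (2) hold, completing the square gives $E=\Psi+\Pi+\mathrm{const}$, with
$$\Psi=R_0(z_L)+\frac\lambda2\|\Theta\|^2-\frac{\sigma^2}\nu\sum_g\|m_g\|^2,\qquad
\Pi=\frac\nu2\|\eta\|^2+\sigma\sum_g\gamma_g\big([t_g^+]_--[t_g^-]_-\big).$$
For $\Theta\in\mathcal N$, $\|\xi\|\le1$ and $\nu\ge\sigma^2$, the function $\Psi$ is locally $G$-Lipschitz in $X$, with $G>0$ independent of $\sigma$ and $\nu$.

All named constants below are independent of $\sigma$, $\nu$ and $\delta$. The meaning of "large $\nu$" may depend on $\sigma$ and $\delta$.

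**Lemma 2 (Barrier).** For $\Theta\in\mathcal N$ we have $\Pi\ge0$. If $\Pi<\Gamma\sigma^2/\nu$, then $t_g^->0$ for all $g$.

**Lemma 3 (Steepness).** For each $C_0$ there is $C$ such that the following holds for large $\nu$. If $\Theta\in\mathcal N$, all $t_g^->0$, and $\Pi\le C_0\sigma^2/\nu$, then $\sqrt{\nu\Pi}\le C|\nabla\Pi|$.

The barrier has height $O(1/\nu)$, whereas a run may lower $E$ by a constant. Monotonicity of $E$ therefore cannot confine the run. Instead we show that $\Pi$ never accumulates.

**Theorem 1 (Confinement).** Let $\mathcal T$ be a trap, and let Assumption 1 hold. There is $\sigma_0$ such that, for all $\sigma\ge\sigma_0$ and $\delta>0$, the following hold for all sufficiently large $\nu$.

(a) Every run with $\Theta^0\in\mathcal T_\delta$ has $\Theta^k\in\mathcal T$ for all $k$.

(b) Problem 2 has a local minimizer whose parameters lie in $\mathcal T$.

*Proof.* **Preliminary bounds.** Since $R_\sigma\ge0$, inequality (3) bounds each of $\frac\nu2\|\xi^k\|^2$, $\zeta_k$ and $c_1\nu D_k^2$ by $E(X^0)$. Thus $\xi^k$, $D_k$ and $\zeta_k/\nu$ tend to zero as $\nu\to\infty$, uniformly in $k$ and in $\Theta^0\in\mathcal T$.

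Suppose that $\Theta^k\in\mathcal T$ and $\nu$ is large. Then the next step stays in the interior of $\mathcal N$, identities (1) and (2) hold near it, and (4) holds with a fixed $c_2$. Since $E(X^{k+1})\le E(X^0)$ and $\xi^{k+1}$ is small,
$$J(\Theta^{k+1})\le J(\Theta^0)+\delta/2<J^*.\tag{5}$$
To conclude that $\Theta^{k+1}\in\mathcal T$, it suffices to show that all $a_g(\Theta^{k+1})>0$.

**Long and short steps.** Put $P_k=\Pi(X^k)+\zeta_k\ge0$. By (3),
$$P_{k+1}\le P_k+GD_k-c_1\nu D_k^2\le P_k+\frac{G^2}{4c_1\nu}.\tag{6}$$
Call a step *long* if $D_k>2G/(c_1\nu)$, and *short* otherwise. A long step satisfies
$$P_{k+1}\le P_k-GD_k.\tag{7}$$
Take $C_0=1+\max_{\mathcal N}\sum_g\|m_g\|^2$, and note that $|\nabla\Pi|\le|\nabla E|+G$. If a step is short and Lemma 3 applies at $X^{k+1}$, then (4) gives
$$P_{k+1}\le K/\nu\tag{8}$$
for a constant $K$, which we take to be at least $G^2/(4c_1)$.

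**Choice of $\sigma_0$.** We first require $\sigma^2\min(1,\Gamma)>3K$. If $\Pi\le2K/\nu$, Lemma 2 then gives $t_g^->0$ for all $g$. Hence $\|\eta\|\le2\sqrt K/\nu$ and $t_g^+\ge-2K/(\sigma\gamma_g\nu)$, so
$$\nu a_g\ge\sigma\kappa_g-\frac{2K}{\sigma\gamma_g}-2\sqrt K\|n_g\| .$$
We also require the right side to be positive on $\mathcal N$. Both requirements hold for all $\sigma$ above some $\sigma_0$, and then
$$\Pi\le2K/\nu\ \Longrightarrow\ a_g>0\text{ for all }g.\tag{9}$$

**Induction.** We claim that $\Theta^k\in\mathcal T$ and that either (A) $P_k\le K/\nu$, or (B) all earlier steps were long. Case (B) holds at $k=0$.

In case (A), a long step preserves (A) by (7). After a short step, (6) gives $P_{k+1}\le2K/\nu$. Lemmas 2 and 3 then apply, and (8) restores (A). In both events, (9) gives $a_g(\Theta^{k+1})>0$.

In case (B), note that $P_0=\sigma^2\sum_g\|m_g(\Theta^0)\|^2/\nu$. Summing (7) gives
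$$\|\Theta^{k+1}-\Theta^0\|\le P_0/G+2G/(c_1\nu).$$
For large $\nu$, it follows that $a_g\ge\delta/2$ and $t_g^->0$ at $X^{k+1}$. A long step preserves (B). After a short step, $P_{k+1}\le P_0+K/\nu\le C_0\sigma^2/\nu$, so (8) gives (A). This proves (a).

**Local minimizer.** Decrease $\delta$ if needed so that $\mathcal T_\delta$ is nonempty, and take a run as in (a). Since $D_k\to0$, it reaches case (A). The compact set
$$\mathcal A=\{X:\Theta\in\mathcal T,\ \Pi\le2K/\nu\}$$
therefore contains a minimizer $\bar X$ of $E|_{\mathcal A}$ with $E(\bar X)\le E(X^0)$.

Take one step from $\bar X$ with $q=p$ and $u=\nu(q-f(z))$. The proof of Lemma 1 covers this start. The argument for case (A), with $3K$ in place of $2K$, shows that the step ends in $\mathcal A$. By (3) and minimality, it has length zero. So (8), (9) and (5) hold at $\bar X$, which is therefore interior to $\mathcal A$. ∎

Part (a) uses the updates only through Lemma 1. It applies to any method that starts from a forward pass and satisfies that lemma with $D_k\ge\|X^{k+1}-X^k\|$, $\zeta_k\ge0$ and $\zeta_0=0$. Part (b) shows that guaranteeing a local minimizer of Problem 2 would not remove the difficulty.

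The next theorem records, by a standard argument, what does survive the limit.

**Theorem 2 (Optimal Output Layer).** Fix $R$. Consider critical points of Problem 2 with $\nu\to\infty$, bounded objective values, and parameters tending to $\Theta^*$. Then the output layer of $\Theta^*$ is optimal for Problem 1, given its hidden layers.

*Proof.* The bounded objective forces $\xi\to0$. Criticality in $z_L$, $W_L$ and $b_L$ gives $s\in\partial R(z_L)$ with $sp_L^T+\lambda W_L=0$ and $s\mathbf 1+\lambda b_L=0$. The map $\partial R$ is locally bounded and has a closed graph. Along a subsequence, these equations become the optimality conditions of the convex problem in $(W_L,b_L)$. ∎

For the converse we consider two cases. Each comes with a set $\mathcal M$ of networks that share the hidden weights of a given $\Theta^*$.

- **Case I.** The activation is continuous, with slopes $\frac12,1,\frac12,1$ on the intervals separated by $-1,0,1$. The set $\mathcal M$ consists of the networks with exactly the hidden weights and biases of $\Theta^*$.
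- **Case II.** The activation is $\max(t,\alpha t)$ with $0<\alpha<1$. ReLU, $\alpha=0$, is allowed if $L=2$. The set $\mathcal M$ consists of the networks with $W_l=A_lW_l^*A_{l-1}^{-1}$ for $l<L$, where $A_0=I$ and the $A_l$ are positive diagonal matrices.

**Definition 3 (Regularity).** A network is regular if:

- $W_l$ has full row rank for $l\le L-2$ and full column rank for $l\ge3$, and $W_2$ has no zero column;
- for each choice of diagonal matrices $\Sigma_l$ of slopes of $f$, the rows of all the matrices $W_l\Sigma_{l-1}\cdots\Sigma_1W_1$ with $l<L$ are nonzero and pairwise nonparallel.

Almost every network of any depth whose input, hidden and output widths are equal and at least two is regular. So is almost every network with one hidden layer and at least two inputs.

**Theorem 3 (Prescribed Hidden Layers).** Take any data and any risk $R_0$. In Case I or II, let $\Theta^*$ be regular and a strict local minimizer of $J$ restricted to $\mathcal M$. For every $\epsilon>0$, one can append finitely many pairs with the pairwise hinge risk so that:

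- the objective of Problem 1 changes only by a constant;
- there is a trap within distance $\epsilon$ of $\Theta^*$, all of whose inequalities are strict at $\Theta^*$.

The proof is in the Appendix. By Theorem 1, for large $\sigma$ and $\nu$, every run from a fixed neighborhood of $\Theta^*$ stays within $\epsilon$ of it forever.

In Case I, the minimality hypothesis says only that the output layer is the unique optimum for the given hidden layers. The gradient in the hidden layers is unrestricted, so Theorem 2 is sharp in this sense. This case permits $\lambda=0$, as in [1], for example with least squares and features that affinely span their space. In Case II, strictness requires $\lambda>0$, because of the rescaling symmetry.

## V. Examples

Both examples use ReLU, half the sum of squared errors, and label noise.

### A. Separation from Subgradient Flow

Let $h(x)=v[wx+\beta]_++b$ and $0<\lambda\le1/100$. Take the inputs $(-2,1,1,2,3)$ and the labels $(0,-\sigma,\sigma,0,1)$. The least possible loss is $\sigma^2$, attained by $[x-2]_+$. Let $\mathrm{err}$ be the loss minus $\sigma^2$, so that $J=\mathrm{err}+\frac\lambda2\|\Theta\|^2$.

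**Theorem 4 (Noisy Regression).** The set $\mathcal T=\{v>0,\ w>0,\ J\le\frac14,\ w+\beta\ge0\}$ is a trap, and its inequalities are strict at the zero-bias point $v=w=5^{-1/2}$. On $\mathcal T$, we have $\mathrm{err}\ge\frac1{11}$, and $\mathrm{dist}(0,\partial J)$ is bounded away from zero. In contrast, every limit point of the flow $\dot\Theta\in-\partial J(\Theta)$ started in $\mathcal T$ has $\mathrm{err}\le3\lambda$.

*Proof.* The best constant predictor has $\mathrm{err}=\frac25$, and the best affine predictor has $\mathrm{err}=\frac9{35}$. Both exceed $\frac14$. Hence $\mathcal S=\{v>0,\ w>0,\ J\le\frac14\}$ is compact. On $\mathcal S$, the unit is strictly off at $x=-2$ and strictly on at $x=3$.

The pair at $x=1$ satisfies (2) with $a=w+\beta$, $\gamma=v$, $n=(1,0,0)$ and $m=(v,v,1)$. It therefore forms a wall on $\{v,w>0\}$, and increasing $\beta$ increases $a$. The zero-bias point has $J=(1+\lambda)/5<\frac14$. Thus $\mathcal T$ is a trap.

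On $\mathcal T$ we have $h(1)-2h(2)+(h(3)-1)=-1$. Cauchy–Schwarz gives $1\le(\frac12+4+1)\cdot2\,\mathrm{err}$, so $\mathrm{err}\ge\frac1{11}$.

Now consider a stationary point in $\mathcal S$. Let $e_x$ be the sum of the residuals at input $x$, so that $e_{-2}=b$ and $e_1=2h(1)$. There are subgradients $s_x\in[0,1]$ of ReLU, one for each distinct input, with
$$\sum_x s_xe_x\,(x,1)=-\frac\lambda v(w,\beta),\qquad \sum_xe_x[wx+\beta]_+=-\lambda v,\qquad \sum_xe_x=-\lambda b .$$
These equations imply $v^2=w^2+\beta^2$. Since $s_{-2}=0$ and $s_3=1$, they also give
$$2\,\mathrm{err}=\sum_xe_xh(x)-e_3\le-e_3,\qquad e_3-s_1e_1=\sum_xs_xe_x(x-2)\ge-\sqrt5\,\lambda .$$
If $s_1e_1<0$, then $s_2=1$ and $b\le h(1)<0$. Consequently
$$b\ge b+(1-s_1)e_1=\sum_x(1-s_x)e_x=-\lambda b+\lambda\beta/v\ge-\lambda,$$
and $-s_1e_1\le2\lambda$. In all cases $2\,\mathrm{err}\le(\sqrt5+2)\lambda$, so $\mathrm{err}\le3\lambda$.

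Thus $\mathcal T$ contains no stationary point. Compactness and upper semicontinuity of $\partial J$ give the uniform bound.

Finally, for a locally Lipschitz semialgebraic function, the flow satisfies $\frac d{dt}J=-\mathrm{dist}(0,\partial J)^2$ almost everywhere [11]. It therefore stays in $\mathcal S$, where its speed is bounded. Repeated visits near a nonstationary point would lower $J$ without bound, so all its limit points are stationary. ∎

### B. An Open Set of Datasets

With two hidden layers, repeated inputs are unnecessary, because the first layer can merge distinct inputs. Let
$$h(x)=w_3\big[w_2[w_1x+b_1]_++b_2\big]_++b_3 .$$

**Theorem 5 (Robust Failure).** For small $\lambda>0$, under Assumption 1, there is a nonempty open set of four-sample datasets with the following property. For all large $\nu$, every run from a fixed nonempty open set of initializations stays in a fixed compact set that contains no stationary point of Problem 1.

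*Proof.* Take inputs near $(-1,0,2,3)$ and noise-free labels near $(-1,-1,0,1)$. Add noise $(-\sigma,\sigma)$ to the first two labels. Put $t=-b_1/w_1$ and $U=\{w_1,w_2,w_3>0,\ \frac12<t<\frac32\}$.

On $U$, the first unit is strictly off for the first two samples. The noise therefore changes the objective on $U$ only by a constant. These samples form a wall with
$$a=b_2,\qquad\gamma=w_3,\qquad n=(0,w_2,1,0,0),\qquad m=w_3n+(0,0,0,w_3,1).$$

For $b_2\ge0$ we have $h(x)=A[x-t]_++B$, where $A=w_1w_2w_3$ and $B=w_3b_2+b_3$. If $J^*$ and the data perturbation are small, then $J\le J^*$ forces $(A,t,B)$ to be within $\frac14$ of $(1,1,-1)$. Hence $\mathcal T$ is compact, and $b_1,b_3<0$ on it. For small $\lambda$ and small perturbations, its inequalities are strict at $w=(1,1,1)$, $b=(-1,1,-2)$. Increasing $b_2$ increases $a$, so $\mathcal T$ is a trap.

Let $e$ be the sum of the last two residuals, and $e'$ the sum of all four. At a stationary point in $\mathcal T$, the equations for $b_1$ and $b_3$ give $w_2w_3e=-\lambda b_1>0$ and $e'=-\lambda b_3>0$. The equation for $b_2$ reads $w_3((1-s)e+se')+\lambda b_2=0$ for some $s\in[0,1]$, which is impossible.

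All these traps lie in one compact subset of $U$, and the wall coefficients do not depend on the data. The constants determining $\sigma_0$ are therefore uniform. Fix one $\sigma\ge\sigma_0$ and apply Theorem 1. ∎

## VI. Conclusion

For activations with kinks, the convergence guarantee of pdADMM cannot in general be upgraded to stationarity of the training loss by increasing the penalty. The output layer becomes optimal, but terms that backpropagation cannot detect can hold the hidden layers in place.

These are worst-case results, and the noise threshold is not optimized. They keep $\nu$ fixed within a run and do not cover the choice $\rho=\nu$ used in the experiments of [1]. Whether Theorem 3 extends to plain ReLU at every depth is left open.

## Appendix

### Proof of Lemma 1

As observed in [1], the last two updates give $u^k=\nu(q^k-f(z^k))$. This identity also holds initially. Expanding squares, we obtain
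$$E(X)=L_\rho(X,q^k,u^k)+V(X),$$
$$V(X)=\nu\langle f(z^k)-f(z),\,p-q^k\rangle-\tfrac{\rho-\nu}2\|p-q^k\|^2 .$$
In particular, $L_\rho=E(X^k)+\zeta_k$ at iterate $k$.

Each gradient step lowers $L_\rho$ by at least $\mu\nu/2$ times its squared length. The $z$-step lowers it by at least $\frac\nu2\|\Delta z\|^2$, by the proximal term and strong convexity in $z_L$. The $q$-step lowers it by $\frac{\rho+\nu}2\|\Delta q\|^2$. The dual step raises it by
$$\|\Delta u\|^2/\rho\le(2\nu^2/\rho)(\|\Delta q\|^2+\|\Delta z\|^2).$$
Since $\rho/\nu>4$, inequality (3) follows. Also $p^{k+1}-q^{k+1}=\Delta u/\rho=O(D_k)$, which gives the bound on $\zeta_{k+1}$.

For the slope, write $L_\rho(\cdot,q^k,u^k)=Q+N$, where $N(z)=R(z_L)+\frac\nu2\|q^k-f(z)\|^2$. The polynomial $Q$ has Hessian $O(\nu)$ on bounded sets. Its gradients in $p$, $W$ and $b$ were $O(\nu D_k)$ where the steps were taken, so they are also $O(\nu D_k)$ at $X^{k+1}$. Minimality of $z^{k+1}$ gives
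$$N(z)-N(z^{k+1})+\langle\nabla_zQ(X^{k+1}),z-z^{k+1}\rangle\ge-(\nu D_k+o(1))\|z-z^{k+1}\|$$
as $z\to z^{k+1}$. Thus $Q+N$ has slope $O(\nu D_k)$ at $X^{k+1}$. The same holds for $V$, because $f$ is Lipschitz and both $f(z^k)-f(z^{k+1})$ and $p^{k+1}-q^k$ are $O(D_k)$. Slopes are subadditive, so (4) follows. ∎

### Proof of Lemma 2

Unpaired samples, and pairs with $t_g^->0$, contribute nonnegative terms to $\Pi$. If $t_g^-\le0$, then $[t_g^+]_--[t_g^-]_-\ge t_g^--t_g^+$. Such a pair contributes at least
$$\frac\nu2\big(\|\eta_{g^+}\|^2+\|\eta_{g^-}\|^2\big)+\sigma\gamma_g\langle n_g,\eta_{g^-}-\eta_{g^+}\rangle+\frac{2\sigma^2\gamma_g\kappa_g}\nu .$$
The minimum of this expression over $\eta$ is $\frac{\sigma^2}\nu(2\gamma_g\kappa_g-\gamma_g^2\|n_g\|^2)\ge\Gamma\sigma^2/\nu$. ∎

### Proof of Lemma 3

We may assume that $\Pi>0$. Near the given point,
$$\Pi=\frac\nu2\|\eta\|^2+\sigma\sum_g\gamma_g[t_g^+]_- .$$
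Let $M\ge1$ bound all $\|n_g\|$ on $\mathcal N$. Put $v=\max_g[t_g^+]_-$ and $\ell=v+M\|\eta\|$. Since $\Pi\le C_0\sigma^2/\nu$,
$$\ell=O\big(\Pi/\sigma+\sqrt{\Pi/\nu}\big)=O\big(\sqrt{\Pi/\nu}\big)=O(\sigma/\nu).$$
Follow the path $s\mapsto(\Theta+s\ell d,(1-s)\eta)$ for small $s\ge0$. It moves $X$ by $O(s\ell)$.

If $a_g>\delta_1$, then $t_g^+>0$ for large $\nu$. Otherwise, at $s=0$ and for large $\nu$,
$$\frac{dt_g^+}{ds}\ge2\ell-O(\sigma/\nu)\,\ell-M\|\eta\|\ge v .$$
In both cases the right derivative of $[t_g^+]_-$ is at most $-[t_g^+]_-$. Moreover, $d\gamma_g/ds=O(\ell)$ is at most $\gamma_g/2$ for large $\nu$. The right derivative of $\Pi$ is therefore at most $-\Pi/2$. Dividing by the speed $O(\sqrt{\Pi/\nu})$ proves the claim. ∎

### Proof of Theorem 3

**Step 1: Inputs that meet exactly one kink.** Fix a unit $j$ in hidden layer $l$ of $\Theta^*$, and a kink of $f$. Let $H$ be the hyperplane of features $p_l$ that put this unit at that kink. Call a point of $H$ *good* if it comes from an input for which no other unit is at a kink. We claim that good points are dense in $H$.

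By regularity, the inputs with two units at kinks lie in a finite union $Z$ of affine subspaces of codimension two. The map $x\mapsto p_l$ is continuous, open and onto, since it is a composition of surjective affine maps and homeomorphisms.

Take a small ball around a preimage of any point of $H$. The unit takes values on both sides of the kink in this ball. Removing $Z$ leaves a connected dense subset, which must therefore contain an input at the kink. This proves the claim. The same argument applies to the network with all biases removed.

**Step 2: Choice of inputs.** For every hidden unit, choose good points as follows, together with inputs $x_g$ that produce them.

- In Case I, choose the vertices of a full-dimensional simplex on the hyperplanes for the kinks $-1$ and $1$. Also choose an interior point of that simplex on the hyperplane for the kink $0$.
- In Case II, use the bias-free network. Choose points that positively span the linear hyperplane $H$.

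Both requirements are open conditions, so Step 1 allows these choices. Each $x_g$, modified as in Step 4, will be the common input of one pair. The hinge terms are then constant in Problem 1.

**Step 3: The pairs form walls.** Let $t=\pm(z_{l,j}-\text{kink})$, with the sign chosen so that $t>0$ on the steeper side. The minus sign occurs only at the kink $0$ in Case I. Near the kink,
$$f(z_{l,j})=\mathrm{const}\pm\big(t+(1-\alpha)[t]_-\big),$$
where $\alpha=\frac12$ in Case I. As long as the other units stay on their linear pieces, $t=a_g+\langle n_g,\xi_i\rangle$ and (2) holds with polynomial coefficients. The coefficients $m_g,n_g,\gamma_g$ depend only on the weights and on those pieces.

Let $M$ be the Jacobian from $p_{l+1}$ to the output at $\Theta^*$. If $l\ge2$, then $M$ is injective, and we choose $c_g$ so that $M^Tc_g$ is $\pm$ the $j$th coordinate vector. If $l=1$, then column $j$ of $M$ is nonzero, and we require only $(M^Tc_g)_j=\pm1$. In both cases the sign is the one used in $t$.

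With this choice, the errors that influence $t$ reach $c_g^Th$ only through unit $j$. At $\Theta^*$ we therefore have $\gamma_g=1-\alpha$ and $m_g=m_0+n_g$, with $m_0\perp n_g$. Hence
$$\|m_g\|^2-\|m_g-\gamma_gn_g\|^2=(1-\alpha^2)\|n_g\|^2>0 .$$

Choose a closed ball $B$ about $\Theta^*$, of radius at most $\epsilon$, on which these strict inequalities persist. Take it small enough that the inputs $x_g$ meet no further kinks on $B$, in the bias-free network in Case II. Also require $J>J(\Theta^*)$ on $(\mathcal M\cap B)\setminus\{\Theta^*\}$.

**Step 4: The walls confine the hidden layers.** Let $\mathcal C=\{\Theta\in B:a_g\ge0\text{ for all }g\}$. We modify the inputs so that all $a_g(\Theta^*)>0$, while $\mathcal C$ lies arbitrarily close to a fixed compact subset of $\mathcal M\cap B$. At each point of $\mathcal C$, we also find a direction $d_l$ in layer $l$ that strictly increases the active constraints of that layer.

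*Case I.* Move each input for layer $l$ slightly, so that $a_g(\Theta^*)=\omega^{L-l}$ for a small $\omega>0$. We show by induction that layer $l$ of any $\Theta\in\mathcal C$ is within $O(\omega^{L-l})$ of that of $\Theta^*$.

Let $\phi$ be the change in the affine map of one unit in layer $l$. The lower layers change its features by $O(\omega^{L-l+1})$. The constraints therefore give $\phi\ge-O(\omega^{L-l})$ at the vertices of the simplex, and $\phi\le O(\omega^{L-l})$ at the interior point. That point is a convex combination of the vertices with weights bounded away from zero. Hence $\phi$ is $O(\omega^{L-l})$ at every vertex, and so are its coefficients.

Let $d_l$ be the direction that resets layer $l$ to its value in $\Theta^*$. Each $a_g$ is affine in its own layer. If $a_g=0$, then
$$\langle\nabla a_g,d_l\rangle=\omega^{L-l}+O(\omega^{L-l+1})>0 .$$

*Case II.* Replace $x_g$ by $Tx_g+\sqrt T\,v_g$, where $v_g\ne0$ is the input gradient of the unit's bias-free preactivation at $(\Theta^*,x_g)$. As $T\to\infty$, all preactivations divided by $T$ converge uniformly on $B$ to the bias-free ones at $x_g$. For large $T$, the other units therefore keep their pieces, and
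$$a_g(\Theta^*)=\sqrt T\|v_g\|^2+O(1)>0 .$$
The set $\mathcal C$ eventually lies in any given neighborhood of the compact set $\mathcal C_0\subset B$ defined by the bias-free constraints.

We check that $\mathcal C_0\subset\mathcal M$ by induction on the layers. Suppose that the bias-free features entering layer $l$ are those of $\Theta^*$ multiplied by $A_{l-1}$. For a row $w^T$ of $W_l$, the form $w^TA_{l-1}$ is nonnegative on a positive spanning set of $H$, so it vanishes on $H$. It is therefore a multiple of the corresponding row of $W_l^*$. The factor is close to one if $B$ was chosen small. These factors define $A_l$, and positive homogeneity of $f$ continues the induction.

In this case, let $d_l$ increase all biases of layer $l$.

**Step 5: The trap.** The direction $d_l$ does not affect the constraints of lower layers. Thus $d=\sum_{l<L}Y^ld_l$, for a large scalar $Y$, strictly increases every active constraint.

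By Step 4 and compactness, for small $\omega$ or large $T$ we can choose $J^*>J(\Theta^*)$ with $J>J^*$ on $\mathcal C\cap\partial B$. Then $\{\Theta\in\mathcal C:J\le J^*\}$ is a compact subset of $U=\operatorname{int}B$, and all its inequalities are strict at $\Theta^*$. It is the required trap. ∎
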